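# Sparse Finite-Sum Optimization with Gradient Complexity $n+(n\kappa s^*)^{1/3}$ via Adaptive Semi-Stochastic Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate methods for sparse learning save work by evaluating only part of each gradient. We determine how large this saving can be in high dimension. Consider an average of $n$ convex losses in dimension $d$ with restricted condition number $\kappa$. We give an algorithm that uses $s=O(\kappa s^*)$ nonzero entries and comes within $\epsilon$ of the best $s^*$-sparse objective value. It needs $O(\log(1/\epsilon))$ hard thresholding operations, and its gradient complexity is
$$O\Big(\big(n+\min\{(n\kappa)^{1/2},(n\kappa s^*)^{1/3}\}+\kappa s/d\big)\log(1/\epsilon)\Big).$$
Earlier variance reduced hard thresholding methods have $n+\kappa$ in place of the first factor. We also prove two lower bounds for polynomially large $d$. When $\kappa\le(ns^*)^2$, our cost for a constant-factor reduction of the error is optimal. Methods that evaluate whole component gradients, accelerated or not, can be polynomially slower.

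## 1 Introduction

Many estimation problems with more features than samples take the form
$$\min_w\ F(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad\text{s.t. }\|w\|_0\le s^*, \tag{1}$$
where the losses $f_i$ on $\mathbb R^d$ are convex and smooth. Since (1) is NP-hard, algorithms are allowed $s>s^*$ nonzero entries and are compared with an $s^*$-sparse target $w^*$. Their guarantees depend on the restricted condition number $\kappa$.

Full gradient hard thresholding (FG-HT) needs $s=\Omega(\kappa^2s^*)$ (Jain et al., 2014). SVRG-HT (Li et al., 2016) and its block version ASBCDHT (Chen & Gu, 2016) lower the gradient complexity by variance reduction. Regularized IHT (Axiotis & Sviridenko, 2022) uses full gradients and lowers the sparsity to $O(\kappa s^*)$.

Our starting point is the SBCD-HTP method of Anonymous (n.d.). Theorem 1 and Corollary 1 of that paper state linear convergence for $s=\Omega(\kappa s^*)$, up to an error floor that depends on $\nabla F(w^*)$. The stated cost is $O(\log\frac1\epsilon)$ hard thresholding operations and $O((n+\kappa|\mathcal B|/k)\log\frac1\epsilon)$ gradients, for batch size $|\mathcal B|$ and $k$ blocks. The theorem fixes $k=10$, so the blocks save only a constant factor. This raises a question:

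*Can access to blocks of coordinates lower the order of the gradient complexity, and by how much?*

**Table 1.** Orders of the guarantees for Problem (1). Complexities omit the factor $\log(1/\epsilon)$, and $k$ and $|\mathcal B|$ are constant. Statistical errors are in units of $\|\nabla F(w^*)\|_\infty/\mu$, where $\mu$ is the restricted strong convexity constant.

| Method | Required $s$ | Gradients | Hard thresholding | Statistical error |
|---|---|---|---|---|
| FG-HT | $\kappa^2s^*$ | $n\kappa$ | $\kappa$ | $\kappa\sqrt{s^*}$ |
| SVRG-HT, ASBCDHT | $\kappa^2s^*$ | $n+\kappa$ | $\kappa$ | $\kappa\sqrt{s^*}$ |
| Regularized IHT | $\kappa s^*$ | $n\kappa$ | $\kappa$ | $\sqrt{\kappa s^*}$ |
| SBCD-HTP (as stated) | $\kappa s^*$ | $n+\kappa$ | $1$ | $\sqrt{\kappa s^*}$ |
| **SABP (this paper)** | $\kappa s^*$ | $n+Q+\kappa s/d$ | $1$ | $\sqrt{s^*}$ |

We answer it with Semi-stochastic Adaptive Block Pursuit (SABP). Throughout the paper,
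$$Q:=\min\{(n\kappa)^{1/2},\ (n\kappa s^*)^{1/3}\}.$$

- SABP has gradient complexity $O((n+Q+\kappa s/d)\log\frac1\epsilon)$. This is never of larger order than the bound for SBCD-HTP. In high dimension it is at most the accelerated order $n+\sqrt{n\kappa}$, and it can be polynomially smaller.
- SABP keeps the sparsity and hard thresholding complexity of SBCD-HTP. Its objective bound has no error floor, and its statistical error bound is smaller by a factor $\sqrt\kappa$.
- In high dimension every randomized algorithm needs cost $\Omega(n+\min\{Q,ns^*\})$. Every algorithm that evaluates whole component gradients needs $\Omega(n+\min\{\sqrt{n\kappa},ns^*\})$.

For example, take $s^*=n^{1/3}$, $\kappa=n^{5/3}$ and $d$ polynomially large. A constant-factor reduction of the error costs $O(n^{5/3})$ by the bound for SBCD-HTP and $\Omega(n^{4/3})$ for every whole-gradient method. For SABP it costs $O(n)$.

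## 2 Related Work

Sparsity $O(\kappa s^*)$ without an error floor was obtained by Axiotis & Sviridenko (2021; 2022). Under a Small-Set Expansion hypothesis, no polynomial-time algorithm achieves a smaller power of $\kappa$ (Lin et al., 2026). For strongly convex finite sums, the order $n+\sqrt{n\kappa}$ is attained by Katyusha (Allen-Zhu, 2018) and is optimal for whole-gradient methods (Woodworth & Srebro, 2016). Tang et al. (2018) adapt Katyusha to regularized problems with restricted strong convexity.

Recent work obtains cubic rates, up to logarithms, for smooth minimization over the $\ell_1$ ball (Ouyang, 2026, for quadratics; Martínez-Rubio et al., 2026; Loginov et al., 2026). Those methods use whole gradients, so Theorem 2(b) applies to them.

Working sets are standard in sparse solvers (Massias et al., 2017; Johnson & Guestrin, 2018). They have been combined with variance reduction (Zhao et al., 2014; Shang et al., 2019; Bao et al., 2022). We know of no earlier worst-case bound for (1) below the accelerated order. Our contribution is a rule for deciding when to look outside the working set, its analysis, and the lower bounds.

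Several tools come from earlier work.

- The inner update is proximal SVRG (Xiao & Zhang, 2014). The coordinate scores draw on dual averaging (Xiao, 2010) and importance sampling (Zhao & Zhang, 2015).
- The merit function uses the square of the trimmed Lasso penalty (Bertsimas et al., 2017), in the spirit of the adaptive regularization of Axiotis & Sviridenko. Pruning is a deterministic form of Maurey sparsification (see Shalev-Shwartz et al., 2010).
- Doubling and halving a scale after random successes follows Bandeira et al. (2014).
- The lower bounds build on chain functions with flat regions (Nesterov, 2004; Woodworth & Srebro, 2016).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$. The vector $w_I$ agrees with $w$ on $I$ and is zero elsewhere, and $\nabla_If=(\nabla f)_I$. The operator $HT(w,k)$ keeps $k$ entries of largest magnitude. The target $w^*$ is any vector with $\|w^*\|_0\le s^*$. We take $1\le s^*\le s\le d$ and $\hat s=2s+s^*$, and define
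$$D_i(w,w')=f_i(w)-f_i(w')-\langle\nabla f_i(w'),w-w'\rangle,\qquad D_F=\tfrac1n\textstyle\sum_iD_i .$$

**Assumption 1 (Restricted Strong Convexity).** For some $\mu>0$, $D_F(w,w')\ge\frac\mu2\|w-w'\|^2$ whenever $\|w-w'\|_0\le\hat s$.

**Assumption 2 (Restricted Convexity and Smoothness).** For every $i$, $0\le D_i(w,w')\le\frac L2\|w-w'\|^2$ whenever $\|w-w'\|_0\le\hat s$.

Set $\kappa=L/\mu$. These are the assumptions of Anonymous (n.d.), together with the convexity of the $f_i$ that is used in the proof of its Lemma 5. We rely on no result of that paper.

**Definition 1 (Gradient Complexity).** A query is a triple $(i,J,w)$ with $\emptyset\ne J\subseteq[d]$ and $\mathrm{supp}(w)\subseteq J$. It returns $f_i(w)$ and $\nabla_Jf_i(w)$, and it costs $|J|/d$. The gradient complexity is the total cost.

A whole component gradient therefore costs $1$. For a generalized linear model, a query takes $O(|J|)$ operations. This is the accounting of Anonymous (n.d., Remark 1) with two changes: we also charge for the support of $w$, and a query also returns the function value.

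**Definition 2 (Hard Thresholding Complexity).** This is the number of operations that select a prescribed number of largest or smallest entries from a list.

## 4 Semi-Stochastic Adaptive Block Pursuit

### 4.1 The SABP Algorithm

SABP decreases the merit function
$$P(w)=F(w)+\frac\lambda2\sigma(w)^2,\qquad \sigma(w)=\|w-HT(w,s^*)\|_1,\qquad\lambda=\frac{\mu}{64s^*}.$$
It keeps a guess $\gamma_r$ for the gap $P(w^r)-F(w^*)$. Each round lowers an $\ell_1$-penalized surrogate, prunes the result, and tests for progress.

**Algorithm 1 (SABP).** Input: $\gamma_0>0$ and $R$. Set $w^0=0$. For $r=0,\dots,R-1$:

1. Let $x=w^r$ and $\sigma=\sigma(x)$. Let $S$ index $s^*$ entries of $x$ of largest magnitude. Set
$$a=\sqrt{\sigma^2+2\gamma_r/\lambda},\qquad\tau=\lambda(\sigma+a/64),\qquad\Delta=\lambda a^2/16,$$
and define $\psi(w)=\tau\|w_{S^c}\|_1$ and $\Phi=F+\psi$.
2. Obtain $y$ from Algorithm 2.
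3. Set $z=x+\beta(y-x)$, where $\beta=a/(64(a+\|y_{S^c}\|_1))$.
4. *(Pruning.)* Let $h=2^{-15}\lambda a/L$ and $I=\{j\notin S:0<|z_j|<h\}$. Form $z'$ by redistributing the mass $\|z_I\|_1$ over $I$, keeping signs. Fill the coordinates to magnitude $h$ in increasing order of $\mathrm{sign}(z_j)\nabla_jF(z)$ until the mass runs out.
5. If $P(z')\le P(x)-2^{-13}\gamma_r$, the round *succeeds*, and $(w^{r+1},\gamma_{r+1})=(z',2\gamma_r)$. Otherwise $(w^{r+1},\gamma_{r+1})=(x,\gamma_r/2)$.

Algorithm 2 takes variance reduced steps on a growing working set $W$. Occasionally it *scans* the sampled component, that is, evaluates all $d$ partial derivatives. To *admit* a set means to add its elements to $W$ in any order, for as long as $|W|<s$. The parameters are
$$T=2^{14}\lceil Q/n\rceil,\qquad m=\lceil2^{19}\kappa/T\rceil,\qquad N=mT,\qquad\eta=\frac1{4L},$$
$$\zeta=\sqrt{\frac{\mu\Delta}{2^{19}s^*}},\qquad\bar\omega=2\sqrt{\frac{L\Delta}{T}},\qquad Z=\frac{32m\bar\omega}{n}.$$

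**Algorithm 2 (Adaptive block search).** Set $W=\mathrm{supp}(x)\cup S$, the snapshot $y=x$, and the scores $c=0\in\mathbb R^d$. For epochs $k=1,\dots,2T$:

1. Compute $\nabla F(y)$. If $k\le T$, admit $\{j\notin W:|\nabla_jF(y)|>\tau+\zeta\}$. Let $A$ be the set just added, possibly empty. Set $y^\circ=y-\frac\zeta L\mathrm{sign}(\nabla_AF(y))$ and $v^0=y$.
2. For $t=0,\dots,m-1$:
   - Draw $i\in[n]$ uniformly, and write $\delta=\nabla f_i(v^t)-\nabla f_i(y)$. Using two queries with $J=W$, compute $\delta_W$ and $\omega=\sqrt{2LD_i(y,v^t)}$.
   - Set $v^{t+1}=\mathrm{prox}_{\eta\psi}\big(v^t-\eta(\delta_W+\nabla_WF(y))\big)$.
   - If $k\le T$ and fewer than $nT$ scans have been made, scan with probability $\pi=\min\{1,\omega/Z\}$. A scan computes all of $\delta$ and sets
   $$e_j=|\delta_j|\cdot\mathbf 1\big[j\notin W,\ |\delta_j|>\max\{\zeta,\omega/\sqrt s\}\big].$$
   It then adds $e/\pi$ to $c$ and admits $\{j\notin W:c_j>N\zeta\}$.
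3. Replace $y$ by whichever of $y^\circ$ and $\bar v=\frac1m\sum_{t=1}^mv^t$ has the smaller value of $\Phi$.

After the last epoch, return $y$.

The proximal map shrinks each coordinate outside $S$ by the fixed amount $\eta\tau$, so Algorithm 2 does no ranking.

The saving has two sources. First, $\omega$ is computed on $W$ alone, yet it bounds $\delta$ on every other set of $s$ coordinates. Scanning in proportion to $\omega$ therefore keeps the score increments small. Second, a coordinate of $w^*$ can overshoot the admission threshold only once. At most $s^*$ overshoots enter the error bound, however many scans are made.

### 4.2 Convergence Analysis

Let $g_r=(P(w^r)-F(w^*))_+$, so that $g_0=(F(0)-F(w^*))_+$. Put $\Gamma=2(g_0+\gamma_0)^2/\gamma_0$. Any $\gamma_0>0$ is allowed, and $\Gamma\le8\gamma_0$ if $\gamma_0\ge g_0$. The proofs are in Section C.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $s\ge2^{24}\kappa s^*$. Then all iterates of SABP are $s$-sparse. Each round uses two hard thresholding operations and has gradient complexity $O(n+Q+\kappa s/d)$. For every $s^*$-sparse $w^*$,*
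$$\mathbb E\,(F(w^R)-F(w^*))_+\ \le\ \mathbb E\,g_R\ \le\ (1-2^{-20})^R\,\Gamma. \tag{2}$$

**Corollary 1.** *Under the same conditions, for $0<\epsilon\le\Gamma/2$, SABP reaches $\mathbb Eg_R\le\epsilon$ with hard thresholding complexity $O(\log(\Gamma/\epsilon))$ and gradient complexity*
$$O\Big(\Big(n+\min\{(n\kappa)^{1/2},(n\kappa s^*)^{1/3}\}+\frac{\kappa s}d\Big)\log\frac\Gamma\epsilon\Big).$$

**Remark 1.** The term $\kappa s/d$ pays for the steps on the working set. It also appears in the full cost $n+\kappa|\mathcal B|(1/k+s/d)$ of SBCD-HTP, where it is dropped in high dimension. Corollary 1 thus replaces $\kappa|\mathcal B|/10$ by $Q$. All hidden constants are universal, and there is no factor $\log d$.

The penalty in $P$ also gives a statistical error that depends on $s^*$ in place of $s$.

**Corollary 2.** *Under the same conditions, if $\mathbb Eg_R\le\epsilon$, then*
$$\mathbb E\|w^R-w^*\|\le2\sqrt{\epsilon/\mu}+12\sqrt{s^*}\,\|\nabla F(w^*)\|_\infty/\mu .$$

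## 5 Lower Bounds

The next theorem covers all adaptive randomized algorithms in the model of Definition 1. Their query points and outputs may be dense. It is proved in Section D.

**Theorem 2.** *Let $n,s^*,\kappa\ge1$, and let $d$ be at least a sufficiently large fixed polynomial in $n,s^*,\kappa$. Consider an algorithm such that either*

*(a) its cost is at most $2^{-18}(n+\min\{Q,ns^*\})$, or*

*(b) it always uses $J=[d]$, and its cost is at most $2^{-18}(n+\min\{\sqrt{n\kappa},ns^*\})$.*

*Then there are globally $L$-smooth and $\mu$-strongly convex $f_1,\dots,f_n$ with $L/\mu\le\kappa$ for which the following holds. With $w^*$ a solution of (1), the output $\hat w$ satisfies, with probability at least $1/2$,*
$$F(\hat w)-F(w^*)\ge\tfrac38\big(F(0)-F(w^*)\big)>0. \tag{3}$$

In these instances $g_0$ is known up to a constant factor. Given such an estimate, SABP achieves any constant-factor reduction in $O(1)$ rounds. Also, $Q\le ns^*$ whenever $\kappa\le(ns^*)^2$. In that range and in high dimension, the optimal cost of a constant-factor reduction is therefore $\Theta(n+Q)$.

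## 6 Conclusion

Choosing blocks adaptively lowers the high-dimensional gradient complexity of sparse finite-sum optimization from $n+\kappa$ to $n+\min\{(n\kappa)^{1/2},(n\kappa s^*)^{1/3}\}$. Whole-gradient methods cannot attain this order in general.

The results are theoretical: the constants are large and unoptimized, and we report no experiments. The lower bounds do not settle the factor $\log(1/\epsilon)$, the term $\kappa s/d$ in moderate dimension, or the range $\kappa>(ns^*)^2$.

## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

Anonymous. Efficient high-dimensional data representation learning via semi-stochastic block coordinate descent methods. Manuscript, n.d.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

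A. Bandeira, K. Scheinberg, and L. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 2014.

R. Bao, B. Gu, and H. Huang. An accelerated doubly stochastic gradient method with faster explicit model identification. arXiv:2208.06058, 2022.

D. Bertsimas, M. Copenhaver, and R. Mazumder. The trimmed Lasso: Sparsity and robustness. arXiv:1708.04527, 2017.

J. Chen and Q. Gu. Accelerated stochastic block coordinate gradient descent for sparsity constrained nonconvex optimization. *UAI*, 2016.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

T. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. *ICML*, 2016.

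H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

M. Massias, A. Gramfort, and J. Salmon. From safe screening rules to working sets for faster Lasso-type solvers. arXiv:1703.07285, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

F. Shang, B. Wei, H. Liu, Y. Liu, and J. Zhuo. Efficient relaxed gradient support pursuit for sparsity constrained non-convex optimization. arXiv:1912.00858, 2019.

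J. Tang, M. Golbabaee, F. Bach, and M. Davies. Rest-Katyusha: Exploiting the solution's structure via scheduled restart schemes. arXiv:1803.02246, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. *NIPS*, 2014.

# Appendix

## A Key Lemmas

Assume the conditions of Theorem 1. Fix a round with $\|x\|_0\le s/2$, and put $\varrho=\sqrt{8\Delta/\mu}$. The initial working set $W_0$ has at most $s/2$ elements. All iterates and snapshots of Algorithm 2 are supported in the current $W$, and $|W|\le s$. The function $\Phi$ is $\mu$-strongly convex on each coordinate subspace of dimension at most $\hat s$.

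**Lemma 1.** *If $\mathrm{supp}(w-w')\subseteq I$ and $|I|\le\hat s$, then $\|\nabla_If_i(w)-\nabla_If_i(w')\|^2\le2LD_i(w,w')$.*

This is Theorem 2.1.5 of Nesterov (2004), applied to the restriction of $f_i$ to $w+\mathbb R^I$.

**Lemma 2 (One step).** *Consider an inner step from $v$ to $v^+$, with working set $W$ and snapshot $y$. Let $z$ be determined by the past, with $|W\cup\mathrm{supp}(z)|\le\hat s$. Conditionally on the past,*
$$\mathbb E\big[\Phi(v^+)-\Phi(z)+2L(\|v^+-z\|^2-\|v-z\|^2)\big]\le\tfrac12D_F(y,v)-D_F(z,v)+\sum_{j\notin W}(|\nabla_jF(v)|-\tau)|z_j| .$$

**Lemma 3 (A nearby better point).** *If $\gamma_r\le g_r$, there is a vector $u$ with*
$$\Phi(u)\le\Phi(x)-2\Delta,\qquad\|u-x\|\le\varrho,\qquad|\mathrm{supp}(u)\setminus W_0|\le s^*. \tag{4}$$

**Lemma 4 (Search).** *If some $u$ satisfies (4), then with probability at least $3/4$ Algorithm 2 returns $y$ with $\Phi(y)\le\Phi(x)-\Delta/2$.*

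**Lemma 5 (Pruning).** *We always have $\|z'\|_0\le s/2$. If $\Phi(y)\le\Phi(x)-\Delta/2$, the round succeeds.*

## B Proofs of Key Lemmas

### B.1 Proof of Lemma 2

Let $\xi=\delta_W+\nabla_WF(y)-\nabla_WF(v)$. Then $\mathbb E\xi=0$, and Lemma 1 gives $\mathbb E\|\xi\|^2\le\mathbb E\|\delta_W\|^2\le2LD_F(y,v)$.

Compare the proximal step with $z_W$. Since $v$ and $v^+$ vanish outside $W$,
$$\langle\nabla F(v)+\xi,v^+-z_W\rangle+\psi(v^+)-\psi(z_W)\le2L\big(\|v-z\|^2-\|v^+-z\|^2-\|v^+-v\|^2\big).$$
Assumption 2 and the definition of $D_F$ give
$$F(v^+)\le F(z)-D_F(z,v)+\langle\nabla F(v),v^+-z\rangle+\tfrac L2\|v^+-v\|^2 .$$
Add the two inequalities. Because $S\subseteq W$, we have $\psi(z_W)=\psi(z)-\tau\|z_{W^c}\|_1$. Also $-\langle\nabla F(v),z_{W^c}\rangle\le\sum_{j\notin W}|\nabla_jF(v)||z_j|$, and
$$-\langle\xi,v^+-z_W\rangle\le-\langle\xi,v-z_W\rangle+\tfrac1{4L}\|\xi\|^2+L\|v^+-v\|^2 .$$
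The total coefficient of $\|v^+-v\|^2$ is negative. Taking expectations proves the lemma. ∎

### B.2 Proof of Lemma 3

Let $\ell=\|x-w^*\|$, and choose $S^*\supseteq\mathrm{supp}(w^*)$ of size $s^*$. The choice of $S$ gives $\|x_{S^*\setminus S}\|_1\le\|x_{S\setminus S^*}\|_1$. Hence
$$\|w^*_{S^c}\|_1\le\|(w^*-x)_{S^*\setminus S}\|_1+\|(w^*-x)_{S\setminus S^*}\|_1\le\sqrt{2s^*}\,\ell .$$
Since $\tau\le2\lambda a$, it follows that
$$\psi(w^*)\le\tfrac\mu8\ell^2+4s^*\tau^2/\mu\le\tfrac\mu8\ell^2+4\Delta.$$
Since $\tau\ge\lambda\sigma$ and $g_r\ge\gamma_r>0$,
$$\Phi(x)-F(w^*)\ge g_r+\tfrac\lambda2\sigma^2\ge\tfrac\lambda2a^2=8\Delta .$$
Take $u=x+\alpha(w^*-x)$ with $\alpha=\min\{1/2,\varrho/\ell\}$. By strong convexity,
$$\Phi(x)-\Phi(u)\ge\alpha\big(\Phi(x)-\Phi(w^*)+\tfrac\mu4\ell^2\big)\ge\alpha\Delta\big(4+\ell^2/\varrho^2\big)\ge2\Delta .$$
The other two properties in (4) are immediate. ∎

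### B.3 Proof of Lemma 4

Call $W$ *good* if it supports a vector $w$ with $\Phi(w)\le\Phi(x)-\Delta$. We show that the first $T$ epochs are likely to produce a good set, and that the last $T$ epochs then find the required point. Put $\theta=2^7/T$.

Call one of the first $N$ inner steps *live* if three conditions hold at its start: $W$ is not good, $|W|<s$, and fewer than $nT$ scans have been made. Whether a step is live is determined by the past, and the live steps form an initial segment. Let $N'$ be their number, and let $\sum'$ denote a sum over them.

**Step 1: the total progress on live steps.** Let $y_k$ be the snapshot of epoch $k$, and let $A_k$ be its set $A$. By Assumption 2,
$$\Phi(y_{k+1})\le\Phi(y_k^\circ)\le\Phi(y_k)-|A_k|\,\zeta^2/(2L). \tag{5}$$
In particular, every snapshot has $\Phi(y)\le\Phi(x)$. At a live step, both $y$ and $(x+y)/2$ are supported in a set that is not good. Since $\Phi(\frac{x+y}2)\le\Phi(x)-\frac\mu8\|x-y\|^2$, this gives
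$$\Phi(y)>\Phi(x)-\Delta,\qquad\|y-x\|\le\varrho. \tag{6}$$
We claim that, on every sample path,
$$\textstyle\sum'\big(\Phi(y)-\Phi(v^+)\big)\le m\Delta. \tag{7}$$
This is trivial if no step is live. Otherwise let $k$ be the last epoch with a live step. By convexity, each epoch $l<k$ contributes at most $m(\Phi(y_l)-\Phi(y_{l+1}))$. Each live step of epoch $k$ contributes at most $\Phi(y_k)-\Phi(x)+\Delta$, which is positive by (6). These bounds telescope to (7).

**Step 2: the size of $\omega$.** Apply Lemma 2 with $z=y$ and sum over the live steps. Each epoch starts at its snapshot, so its distance terms have a nonnegative sum. By (7),
$$\textstyle\mathbb E\sum'D_F(y,v)\le2m\Delta,\qquad\mathbb E\sum'\omega^2\le4Lm\Delta=N\bar\omega^2,\qquad\mathbb E\sum'\omega\le N\bar\omega. \tag{8}$$
The last bound follows from the second by Cauchy–Schwarz.

**Step 3: the coordinates outside $W$.** Let $\bar u=u_{W_0^c}$. By (4), $\bar u$ is $s^*$-sparse, $\|\bar u\|\le\varrho$ and $\|\bar u\|_1\le\sqrt{s^*}\varrho$. We bound
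$$H=\textstyle\sum'\sum_{j\notin W}(|\nabla_jF(v)|-\tau)\,|\bar u_j| .$$

Define $e$ at every step by the formula in Algorithm 2, whether or not a scan occurs. Lemma 1 shows that $\|\delta_I\|\le\omega$ for every set $I$ of at most $s$ coordinates, because $|W\cup I|\le2s$. So fewer than $s$ entries of $\delta$ exceed $\omega/\sqrt s$ in magnitude. Consequently
$$\|e\|\le\omega,\qquad\|e\|_1\le\|e\|^2/\zeta\le\omega^2/\zeta. \tag{9}$$
Let $\hat e=e/\pi$ if a scan occurs, and $\hat e=0$ otherwise. Then $\|\hat e\|\le Z+\omega$. At a live step, the mean of $\hat e$ given $i$ and the past is $e$. This includes the case $\pi=0$, where $e=0$.

No admission has been refused before a live step. So at its start, every $j\notin W$ has $|\nabla_jF(y)|\le\tau+\zeta$ and $c_j\le N\zeta$. Conditionally on the past, $\nabla F(v)=\nabla F(y)+\mathbb E\delta$. For these $j$ we get
$$|\nabla_jF(v)|-\tau\le\zeta+\mathbb E|\delta_j|\le2\zeta+\mathbb E\big[\omega/\sqrt s+\hat e_j\big]. \tag{10}$$

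Assign each $j\in\mathrm{supp}(\bar u)$ to the last live step with $\hat e_j>0$, if there is one. At the start of that step $j\notin W$, so the earlier increments of $c_j$ total at most $N\zeta$. Let $E$ denote the set assigned to a step. These sets are disjoint, and at most $\min\{s^*,nT\}$ of them are nonempty. By Cauchy–Schwarz,
$$\begin{aligned}\textstyle\sum'\sum_j\hat e_j|\bar u_j|&\le N\zeta\|\bar u\|_1+\textstyle\sum'(Z+\omega)\|\bar u_E\|\\&\le N\zeta\sqrt{s^*}\varrho+\varrho\Big(Z\sqrt{\min\{s^*,nT\}}+\big(\textstyle\sum'\omega^2\big)^{1/2}\Big).\end{aligned}$$
Combine this with (8) and (10). The parameters satisfy
$$\zeta\sqrt{s^*}\varrho=\Delta/256,\qquad\bar\omega\varrho=\Delta\sqrt{32\kappa/T},\qquad Z/N=32\bar\omega/(nT),$$
so we obtain
$$\frac{\mathbb EH}{N\Delta}\le\frac3{256}+\sqrt{\frac{32\kappa s^*}{sT}}+\sqrt{\frac{32\kappa}{NT}}+\sqrt{\frac{2^{15}\,n\kappa\min\{s^*,nT\}}{(nT)^3}}\le\frac4{64}. \tag{11}$$
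Each of the four terms is at most $1/64$. For the middle two, use $s\ge2^{24}\kappa s^*$ and $N\ge2^{19}\kappa$. The last term determines the complexity: $nT\ge2^{14}Q$ implies $n\kappa\min\{s^*,nT\}\le2^{-28}(nT)^3$.

**Step 4: a good set is found.** Apply Lemma 2 with $z=y+\theta(u-y)$. At a live step, (4) and (6) give $\Phi(z)\le\Phi(y)-\theta\Delta$ and $\|y-z\|\le2\theta\varrho$. Also $z_j=\theta\bar u_j$ for $j\notin W$, and $D_F(z,v)\ge0$.

The distance terms of one epoch sum to at least $-8L\theta^2\varrho^2=-64\kappa\theta^2\Delta$. Summing over the live steps and using (7) and (8),
$$\theta\Delta\,\mathbb EN'\le2m\Delta+64T\kappa\theta^2\Delta+\theta\,\mathbb EH .$$
With (11), this yields
$$\Pr[N'=N]\le\frac{\mathbb EN'}N\le\frac2{\theta T}+\frac{64\kappa\theta T}N+\frac4{64}\le\frac6{64}.$$

Now suppose that $W$ is not good after epoch $T$ and that $N'<N$. There are two possibilities.

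- The live steps made $nT$ scans. By (8), their expected number of scans is at most $N\bar\omega/Z=nT/32$. This case has probability at most $1/32$.
- The first step that is not live starts with $|W|=s$, after at least $s/2$ admissions. Since $\Phi(y_{T+1})>\Phi(x)-\Delta$, (5) gives $\sum_k|A_k|<2L\Delta/\zeta^2=2^{20}\kappa s^*\le s/4$. So the live scans admitted at least $s/4$ coordinates, and $\sum'\|\hat e\|_1\ge N\zeta s/4$. By (8), (9) and Markov's inequality, this case has probability at most $4\bar\omega^2/(\zeta^2s)=2^{23}\kappa s^*/(sT)\le1/64$.

Thus $W$ is good after epoch $T$ with probability at least $55/64$.

**Step 5: the last $T$ epochs.** Suppose $W$ is good. It no longer changes. Let $u'$ minimize $\Phi$ on $\mathbb R^W$, and let $G_k=\Phi(y_k)-\Phi(u')\ge\frac\mu2\|y_k-u'\|^2$.

Add the inequalities of Lemma 2 for $z=y_k$ and for $z=y_k+\theta(u'-y_k)$. Their right sides have a nonpositive sum. Summing over epoch $k$, conditionally on its start, gives
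$$2\,\mathbb E\sum_{t=1}^m\big(\Phi(v^t)-\Phi(y_k)\big)+m\theta G_k\le2L\theta^2\|y_k-u'\|^2\le4\kappa\theta^2G_k\le\tfrac12m\theta G_k .$$
By convexity, $\mathbb EG_{k+1}\le(1-\theta/4)G_k$. Therefore $\mathbb EG_{2T+1}\le e^{-32}(\Phi(x)-\Phi(u'))$.

By Markov's inequality, $G_{2T+1}\le\frac12(\Phi(x)-\Phi(u'))$ except with probability at most $2e^{-32}$. Since $\Phi(x)-\Phi(u')\ge\Delta$, the output then satisfies $\Phi(y)\le\Phi(x)-\Delta/2$. The total failure probability is below $1/4$. ∎

### B.4 Proof of Lemma 5

Let $b=\|y_{S^c}\|_1$. Then $\|z_{S^c}\|_1\le\sigma+\beta(b-\sigma)\le2a$. Pruning preserves this norm. Afterwards, at most one nonzero entry outside $S$ has magnitude below $h$. Hence
$$\|z'\|_0\le s^*+1+2a/h=s^*+1+2^{22}\kappa s^*\le s/2 .$$

Consider the vectors $w$ that equal $z$ outside $I$, satisfy $0\le\mathrm{sign}(z_j)w_j\le h$ on $I$, and have $\|w_I\|_1=\|z_I\|_1$. This set contains $z$, and $z'$ minimizes $\langle\nabla F(z),\cdot\rangle$ over it. So
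$$F(z')-F(z)\le\tfrac L2\|z'-z\|_\infty\|z'-z\|_1\le Lh\|z_I\|_1\le2^{-14}\lambda a^2. \tag{12}$$

Suppose now that $\Phi(y)\le\Phi(x)-\Delta/2$. Using $\sigma\le a$,
$$F(y)-F(x)\le-\frac{\lambda a^2}{32}-\tau(b-\sigma)\le-\lambda\sigma(b-\sigma)-\frac{\lambda a(a+b)}{64}.$$
By convexity, $|b-\sigma|\le a+b$ and $\beta(a+b)=a/64$, we get
$$F(z)+\frac\lambda2\|z_{S^c}\|_1^2\le P(x)-\frac{\beta\lambda a(a+b)}{64}+\frac\lambda2\beta^2(a+b)^2=P(x)-2^{-13}\lambda a^2 .$$
Finally, $\sigma(z')\le\|z'_{S^c}\|_1=\|z_{S^c}\|_1$. With (12), this gives $P(z')\le P(x)-2^{-14}\lambda a^2\le P(x)-2^{-13}\gamma_r$. ∎

## C Proofs of Theorem 1 and Corollaries 1 and 2

### C.1 Proof of Theorem 1

**Sparsity and cost.** Lemma 5 and induction give $\|w^r\|_0\le s/2$. So the lemmas apply in every round, and all iterates are $s$-sparse.

A round computes $O(T)$ values and gradients of $F$ and makes at most $nT$ scans. Together these cost $O(nT)=O(n+Q)$. Its $2N$ inner steps cost at most $4Ns/d$, and $N\le2^{19}\kappa+T$. The only selections are the choice of $S$ and the choice of the coordinates to fill in pruning.

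**Convergence.** Let $\epsilon_0=2^{-13}$ and $\alpha=\epsilon_0/16$. Define
$$U_r=g_r+\tfrac{\epsilon_0}2\gamma_r,\qquad V_r=U_r^{1+\alpha}\gamma_r^{-\alpha}\,\mathbf 1[g_r>0].$$
The sequence $g_r$ is nonincreasing. If $g_{r+1}>0$, then $U_{r+1}\le U_r-\epsilon_0\gamma_r/4$, whether or not round $r$ succeeds. If $g_{r+1}=0$, then $V_{r+1}=0$. Condition on the start of a round with $g_r>0$, and note that $2^\alpha\le1+\alpha$ and $2^{-\alpha}\le1-\alpha/2$.

- If $\gamma_r>g_r$, then $U_r\le2\gamma_r$. So $V_{r+1}\le(1-2\alpha)2^\alpha V_r\le(1-\alpha)V_r$.
- If $\gamma_r\le g_r$, Lemmas 3–5 show that the round succeeds with probability at least $3/4$. So $\mathbb EV_{r+1}\le(\frac342^{-\alpha}+\frac142^\alpha)V_r\le(1-\alpha/8)V_r$.

Hence $\mathbb EV_R\le(1-2^{-20})^RV_0$. Moreover, $V_R\ge(\epsilon_0/2)^\alpha g_R\ge g_R/2$ and $V_0\le(g_0+\gamma_0)^2/\gamma_0$. Since $F\le P$, this proves (2). ∎

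### C.2 Proof of Corollary 1

Apply Theorem 1 with $R=\lceil2^{20}\ln(\Gamma/\epsilon)\rceil$. ∎

### C.3 Proof of Corollary 2

Put $\ell=\|w^R-w^*\|$, $\sigma=\sigma(w^R)$ and $G=\|\nabla F(w^*)\|_\infty$. Splitting off $\mathrm{supp}(w^*)$ and the $s^*$ largest entries of $w^R$ gives $\|w^R-w^*\|_1\le\sqrt{2s^*}\ell+\sigma$. By Assumption 1,
$$\tfrac\mu2\ell^2+\tfrac\lambda2\sigma^2\le g_R+G(\sqrt{2s^*}\ell+\sigma)\le g_R+\tfrac\mu4\ell^2+\tfrac\lambda2\sigma^2+34s^*G^2/\mu .$$
Thus $\ell\le2\sqrt{g_R/\mu}+12\sqrt{s^*}G/\mu$. Take expectations and apply Jensen's inequality. ∎

## D Proof of Theorem 2

Auxiliary symbols in this section are independent of those above. Let $\mathcal C$ be the cost bound. We may assume that the algorithm respects it whatever answers it receives. We draw a random instance and show that, with probability at least $1/2$, it is admissible and (3) holds. Averaging then gives a fixed instance.

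Define
$$K=\Big\lfloor\frac{\min\{Q/n,\ s^*\}}{128}\Big\rfloor\ \text{ in case (a)},\qquad K=\Big\lfloor\frac{\min\{\sqrt{\kappa/n},\ s^*\}}{128}\Big\rfloor\ \text{ in case (b)}.$$

Suppose first that $K=0$, so that $\mathcal C\le n/4$. Draw $(i_0,j_0)\in[n]\times[d]$ uniformly, and let $f_i(w)=\frac12\|w\|^2-nw_{j_0}\mathbf 1[i=i_0]$. Then $w^*$ is the $j_0$-th unit vector, and $F(w)-F(w^*)=\frac12\|w-w^*\|^2$.

Run the algorithm with the answers of $\frac12\|w\|^2$. This agrees with the true run unless some query has $i=i_0$ and $j_0\in J$, which has probability at most $\mathcal C/n\le1/4$. Its output is at distance less than $1/\sqrt2$ from at most one standard unit vector. So (3) holds with probability at least $1/2$ if $d\ge4$.

From now on $K\ge1$, so that $\mathcal C\le nK/512$.

### D.1 The Instance

The instance has $p$ chains with levels $0,\dots,K$. At each level a chain splits into $b$ branches, and only one of them continues.

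In case (a), take $b=\lceil4nK/s^*\rceil\le n$ and $p=\lfloor n/b\rfloor$. Give chain $q$ its own components $\iota(q,1),\dots,\iota(q,b)$. In case (b), take $p=b=1$ and give the chain all $n$ components. In both cases a chain has $b'$ components, with $pb'\ge n/2$. Set
$$\ell=2(K+1),\qquad\rho=p\ell,\qquad\mu=64/\kappa,\qquad\beta=\mu\ell,\qquad\nu=\frac1{32bK}.$$
The choice of $K$ gives $nK^2\le2^{-14}\kappa$. In case (a) it also gives $4n^2K^3/s^*\le2^{-19}\kappa$. So $nbK^2\le2^{-13}\kappa$ in both cases. Since $\ell\le4K$,
$$\rho\le s^*,\qquad\mu\le1,\qquad nbK\beta\le1/32. \tag{13}$$

**Public terms.** Reserve a set $\mathcal H$ of $\lceil d/2\rceil$ coordinates. From the remaining coordinates, reserve for each chain and level a pool of $M=\lfloor d/(pb\ell)\rfloor$ *bundles*. The bundles are disjoint ordered sets of $b$ coordinates.

Every component starts with the term $\frac12\|w_-\|^2$. We then add *placeholders*:

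- Each $j\in\mathcal H$ adds $(w_j-\nu)_+^2/(2(b+1))$ to component $1$.
- In case (a) only, the $l$-th coordinate $j$ of each bundle of chain $q$ at a level below $K$ adds $(w_j-\nu)_+^2/4$ to component $\iota(q,l)$.

**Links.** For a set $B$ of coordinates, define on $\mathbb R\times\mathbb R^B$
$$\phi(t,v)=\tfrac12\,\mathrm{dist}^2\big((t,v),\ \{(t',v'):v'\ge0,\ t'\le\textstyle\sum_jv'_j\}\big).$$
This function is convex and $1$-smooth. Projecting onto the orthant and onto the half-space shows that
$$\phi(t,v)=\tfrac12\|v_-\|^2\ \text{ if }t\le0,\qquad\phi(t,v)\ge\frac{(t-\sum_jv_j)_+^2}{2(|B|+1)},\ \text{ with equality if }v=0. \tag{14}$$

A *link* has a parent $j$, a child set $B$ and a component. In that component it adds $\phi(w_j-\nu,w_B)$. It also removes $\frac12\|(w_B)_-\|^2$, and the placeholder of $j$ if there is one.

For each chain $q$ and level $k$, independently draw a uniform *hub* $h_k\in\mathcal H$ and a uniform bundle $B_k$ from its pool. Level $k$ has the following links.

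- The *hub link* has parent $h_k$, child set $B_k$ and component $1$.
- For $k\ge1$, the *entry link* has child set $\{h_k\}$. Its parent is the $l_k$-th coordinate of $B_{k-1}$, for an independent uniform $l_k\in[b]$. Its component is $\iota(q,l_k)$ in case (a), and is independent and uniform in $[n]$ in case (b).

Call the instance *admissible* if all hubs are distinct. Let $\varphi_i$ be the sum of the terms in component $i$. In an admissible instance, every remaining term is convex, nonnegative and $1$-smooth, and vanishes at $0$. Each coordinate occurs in at most two terms of $\varphi_i$. So $\varphi_i$ is convex and $2$-smooth, and $0\le\varphi_i(w)\le\|w\|^2$.

**Hiding the links from large queries.** Let $\chi(t)=\int_0^t\min\{t'_+,1\}\,dt'$ and $\bar\varphi_i(w)=2\|w\|^2-\varphi_i(w)$. Define
$$\tilde\varphi_i=\varphi_i+\rho\,\chi(\bar\varphi_i/\rho-2),\qquad f_i(w)=\tilde\varphi_i(w)+\frac\mu2\|w\|^2-\beta\sum_{\text{chains}}w_{h_0}.$$
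Then $\tilde\varphi_i\ge\varphi_i$. For $\|w\|^2\ge3\rho$, the value and gradient of $\tilde\varphi_i$ are those of the fixed function $2\|w\|^2-\frac52\rho$.

Along a unit-speed line, the derivative of $\tilde\varphi_i$ is locally Lipschitz. Almost everywhere,
$$\tilde\varphi_i''=(1-\chi')\varphi_i''+4\chi'+\chi''(\bar\varphi_i')^2/\rho\in[0,52].$$
Here we used $|\bar\varphi_i'|\le4\|w\|$, and that the last term vanishes when $\|w\|^2>3\rho$. So each $f_i$ is $\mu$-strongly convex and $64$-smooth, with condition number at most $\kappa$.

Say that a query $(i,J,w)$ *hits* a link with parent $j$ and child set $B$ if the link is in component $i$ and
$$\|w\|^2<3\rho,\qquad w_j\ge\nu,\qquad B\cap J\ne\emptyset .$$
Links that are not hit do not affect the answer. Indeed, by (14), the change made by a link vanishes near any point with $w_j<\nu$. In case (a) it also vanishes on all of $\mathbb R^J$ when $B\cap J=\emptyset$. In case (b), $B\cap J$ is never empty.

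### D.2 Objective Values

Assume the instance is admissible. Let $u$ be the indicator vector of all hubs, all parents of entry links, and one coordinate of each $B_K$. Then $\|u\|_0=\|u\|^2=\rho\le s^*$ and $\tilde\varphi_i(u)=\varphi_i(u)=0$. Therefore
$$F(0)=0,\qquad F(w^*)\le F(u)=-p\beta/2. \tag{15}$$

Now fix any $w$ and a chain. Let $\xi=\min_kw_{h_k}$, attained at level $k'$. For each $k<k'$, consider the hub link of level $k$, the entry link of level $k+1$, and the placeholders of the other $b-1$ coordinates of $B_k$.

By (14), each of these terms is at least $t_+^2/(2c)$, where $t$ is an affine function of $w$ and $c\in\{b+1,2\}$. The weights $c$ sum to at most $4bK$. The values $t$ telescope to
$$w_{h_0}-\xi-k'(b+1)\nu\ \ge\ t_0:=w_{h_0}-\xi-\tfrac1{16}.$$
By Cauchy–Schwarz, these terms contribute at least $(t_0)_+^2/(8nbK)$ to $F$. The quadratic term on the hubs contributes at least $\beta\xi_+^2/4$. Including the linear term and using (13), the chain contributes at least
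$$\frac{(t_0)_+^2}{8nbK}+\frac\beta4\xi_+^2-\beta\Big(t_0+\xi+\frac1{16}\Big)\ge-\beta\Big(\frac18+\min\{\xi_+,1\}\Big).$$
Different chains use different terms, and all other terms are nonnegative.

Say that $w$ *solves* a chain if $w_{h_K}>1/16$. If $w$ solves at most $p/8$ chains, then by (15)
$$F(w)\ge-p\beta\big(\tfrac18+\tfrac1{16}+\tfrac18\big)\ge\tfrac58F(w^*).$$
If $\|w\|>2\ell\sqrt p$, then $F(w)\ge\frac\mu2\|w\|^2-\beta\sqrt p\|w\|\ge0$. In either case $w$ satisfies (3).

### D.3 Few Chains Are Solved

We use a simulated run that keeps a *frontier* for each chain, initially $0$. When a query hits the entry link just beyond a frontier, that frontier advances by one. The query is then answered using only the links at levels up to the current frontiers. For $\|w\|^2\ge3\rho$, the simulation uses the fixed formula for $\tilde\varphi_i$. The simulation is defined for every draw, admissible or not.

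*Phase $(q,k)$* consists of the queries issued while chain $q$ has frontier $k<K$, including the query that advances it. Condition on all randomness except the draws at levels above $k$ in chain $q$. This determines the *frozen* run, in which that frontier is never allowed to pass $k$. The queries of the phase are an initial segment of the fixed sequence that the frozen run issues at frontier $k$.

**Accidents are rare.** We call each of the following an accident.

1. Two hubs coincide. This has probability at most $\rho^2/d$.
2. A query in a phase $(q,k)$ hits a link of chain $q$ above level $k$, other than the entry link of level $k+1$. Such a link joins a hub and a bundle that are independent and uniform under the conditioning. A query with $\|w\|^2<3\rho$ has at most $3\rho/\nu^2$ entries of size at least $\nu$. So a fixed query hits the link with probability at most $(3\rho/\nu^2)|J|/(M|\mathcal H|)$. Summing over frozen queries, links and phases gives at most $12pK^2\rho\,\mathcal C/(\nu^2M)$.
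3. The output has norm at most $2\ell\sqrt p$ and solves a chain whose final frontier is some $k<K$. The output is then that of the frozen run, which is independent of $h_K$. It has at most $2^{10}\ell^2p$ entries above $1/16$. Summing over phases gives probability at most $2^{11}\ell^2p^2K/d$.

For polynomially large $d$, these probabilities total at most $1/4$. Without an accident, the instance is admissible and no omitted link is ever hit. The simulated run is then the true run.

**Each advance is costly.** Charge to phase $(q,k)$ the cost of its queries to the components of chain $q$. No query is charged twice. Under the conditioning above, a fixed query to one of these components hits the next entry link with probability at most $\frac2{b'}\cdot\frac{|J|}d$. Other queries cannot hit it.

Let $\Lambda$ be the total charge of the frozen sequence. The phase ends in an advance with probability at most
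$$\min\{1,2\Lambda/b'\}\le\frac4{b'}\min\{\Lambda,b'/4\}.$$
A frozen query preceded by charge at most $b'/4$ belongs to the phase with probability at least $1/2$. So the expected charge of the phase is at least $\frac12\min\{\Lambda,b'/4\}$. The probability of an advance is therefore at most $8/b'$ times the expected charge.

Summing over all phases, the expected number of advances is at most $8\mathcal C/b'$. The expected number of chains that reach frontier $K$ is thus at most
$$\frac{8\mathcal C}{b'K}\le\frac n{64b'}\le\frac p{32}.$$
By Markov's inequality, more than $p/8$ chains reach it with probability at most $1/4$.

Hence, with probability at least $1/2$, there is no accident and at most $p/8$ chains reach frontier $K$. On this event the true output either has norm above $2\ell\sqrt p$ or solves at most $p/8$ chains. By Section D.2, it satisfies (3). ∎
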